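# Maximum Component Inactivation Is Asymptotically Optimal up to an Absolute Factor for Every Fixed LT Degree Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the maximum component inactivation rule with the best possible choice of inactive symbols for an LT code. There is an absolute constant $C$ with the following property. For every fixed degree distribution of finite maximum degree and every fixed relative overhead, the rule performs at most $C$ times the minimum number of inactivations, with probability tending to one as the block length grows. The minimum ranges over all strategies, including exhaustive search. No such constant exists for random inactivation. In the same limit, and for maximum degree at least three, we also bound the number of inactivations by explicit integrals. The constant $C$ is large and is not optimized.

## I. Introduction

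LT codes [1] and Raptor codes [2] recover $k$ input symbols from a sparse random system of linear equations. In practice this system is solved by *inactivation decoding* [3]. The decoder peels off equations with a single unknown. When none is available it declares an unknown inactive and continues. The inactive unknowns are finally found by Gaussian elimination, so their number governs the decoding cost.

This number depends on how the inactive symbols are chosen. Lázaro, Liva and Bauch [4], [5] computed its mean and distribution for a uniformly random choice. They point out that this choice is made for tractability and does not give the fewest inactivations. The standardized decoder [6] instead selects a largest component of the graph formed by the equations with two unknowns. Rules of this kind have been compared by simulation [7], [8]. This leaves open how many inactivations are really necessary, and whether a more elaborate strategy could do far better.

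Some related results are known. Darling and Norris [9] determined where peeling stops in a Poisson random hypergraph. For LDPC codes, random guesses are counted by areas in the Maxwell construction [10], and a union bound over components of the degree-two graph appears in [11]. The closest work is that of Feige, Krivelevich and Reichman [12] on bootstrap percolation in random graphs of growing mean degree. They seed large components, and they show by a first moment bound that this is optimal up to a constant factor. We borrow that pairing of ideas. Their process has one dominant bottleneck, whereas an LT decoder may meet many bottlenecks of different sizes, or remain nearly critical for a long time.

Let $N$ be the number of inactivations of the maximum component rule, and $N^*$ the minimum for the same received equations. For every fixed degree distribution of finite maximum degree and every fixed relative overhead, we prove that
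$$\Pr\{N\le C N^*\}\to 1\qquad(k\to\infty).\tag{1}$$
Both counts are linear in $k$. The content of (1) is that $C$ depends neither on the distribution nor on the overhead, although $N^*/k$ can be arbitrarily small. The main step shows that the number of inactivations still needed by an optimal strategy falls as the rule proceeds. This lets us add the costs of different bottlenecks.

Section II gives the model and Section III analyzes the rule. Section IV describes optimal inactivation sets. Section V proves (1), and Section VI concludes.

## II. Inactivation Decoding of LT Codes

We call input symbols *vertices* and output symbols *rows*. There are $k$ vertices and $m=\lfloor\alpha k\rfloor$ independent rows, where $\alpha>0$ is fixed. With probability $\Omega_d$, a row is a uniformly random set of $d$ vertices. The polynomial $\Omega(x)=\sum_{d\ge1}\Omega_dx^d$ is fixed and has degree $d_{\max}$.

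Each step removes one vertex. Let $D_t$ be the set removed in the first $t$ steps. The other vertices are *active*. The *reduced degree* of a row is its number of active vertices.

**Definition 1 (Ripple and components).** The ripple is the set of rows of reduced degree one. The rows of reduced degree two form a graph on the active vertices. A component of this graph, and each of its vertices, is *idle* if no row of the ripple meets the component.

**Algorithm 1 (Maximum component inactivation).** Repeat the following step $k$ times.

- If the ripple is nonempty, remove the active vertex of least index that lies in a ripple row.
- Otherwise, inactivate and remove the vertex of least index that lies in a largest component. The size of that component is the *size* of the inactivation.

The second case is the rule of [6] whenever a row of reduced degree two exists. A vertex that ceases to be idle never becomes idle again.

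**Definition 2 (Minimum number of inactivations).** $N^*$ is the least size of a vertex set after whose removal peeling removes all other vertices.

Every strategy performs at least $N^*$ inactivations, and exhaustive search attains this number. If $d_{\max}\le2$ then $N=N^*$, so we assume $d_{\max}\ge3$ from now on.

We identify step $t$ with $x=t/k$, and put $u=1-x$, $n=N/k$ and $n^*=N^*/k$. Define
$$\Lambda=\alpha\Omega',\quad p=\alpha\Omega'',\quad q=\alpha\Omega''',\quad \lambda=up,\quad \varphi=-\ln u-\Lambda.\tag{2}$$
Then $\varphi'=(1-\lambda)/u$, $\lambda'=uq-\lambda/u$ and $\varphi(0)\le0$. We also use
$$I(\lambda)=\lambda-1-\ln\lambda,\qquad a=\int_0^1\varphi_+\,dx>0,$$
$$\gamma(x,x')=\Lambda(x')-\Lambda(x)-(x'-x)p(x),$$
where $\varphi_\pm=\max(\pm\varphi,0)$.

The letter $C$ and the signs $\lesssim,\gtrsim,\asymp$ refer to absolute constants. Terms $o(1)$ may depend on $\Omega$ and $\alpha$. Statements about the decoder hold with high probability (w.h.p.) as $k\to\infty$.

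We estimate probabilities with a Poisson number of rows of mean $m$. Conditioning on exactly $m$ rows costs a factor of order $\sqrt k$, which the estimates below can absorb. In the Poisson model, the number of rows whose part outside a given set of $xk$ vertices is a given $d$-set is Poisson with mean
$$k^{1-d}\big(\alpha\Omega^{(d)}(x)+o(1)\big).\tag{3}$$
The first $t$ steps, and the resulting components, are determined by the rows with at most two vertices outside $D_t$. Given this history, the counts of rows of reduced degree at least three are therefore still independent Poisson variables with means (3).

## III. First Order Analysis of Maximum Component Inactivation

Define
$$\nu_j(x)=\frac{j^{j-2}}{j!}\,p^{j-1}e^{-j(\Lambda+\lambda)},\qquad J(x)=\min\Big\{J:\sum_{j\le J}j\nu_j(x)\ge u\Big\},\tag{4}$$
with $\min\emptyset=\infty$.

**Proposition 1.** Fix $j$. W.h.p., for all steps $x\le x'$, at most $k\nu_j(x)e^{-j\gamma(x,x')}+o(k)$ components of size $j$ at step $x$ have all their vertices idle at step $x'$.

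*Proof.* Given a vertex set $Y$, run the algorithm a second time with $Y$ and all rows meeting $Y$ deleted. If $Y$ is idle at step $t'=x'k$ of the original run, the two runs agree until then. Indeed, no row meeting $Y$ has entered the ripple, and no selected component has met $Y$. The deletion only shrinks or splits components that meet $Y$, so it changes no selection.

Let $Y$ be a union of $w=\lceil\ln^2k\rceil$ disjoint $j$-sets. Condition on the rows avoiding $Y$. This fixes the sets $D_t\subseteq D_{t'}$ of the second run. If all $w$ sets are to be counted, three independent events must occur.

1. Each set has a spanning tree of rows reduced by $D_t$. This has probability at most $j^{j-2}((p(x)+o(1))/k)^{j-1}$ per set.
2. No row consists of one vertex of $Y$ and a subset of $D_{t'}$.
3. No row consists of one vertex of $Y$, one vertex outside $Y\cup D_{t'}$, and a subset of $D_t$.

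Up to $o(1)$, the mean number of excluded rows per vertex of $Y$ is
$$\Lambda(x')+(1-x')p(x)=\Lambda(x)+\lambda(x)+\gamma(x,x').$$
The $w$-th factorial moment of the count is thus at most $(k\nu_je^{-j\gamma}+o(k))^w$. Markov's inequality gives the claim, with failure probability smaller than any power of $k$. ∎

Put $z=\lambda e^{\varphi-\lambda}$. For $z\le1/e$, let $\tau\in[0,1]$ solve $\tau e^{-\tau}=z$. The classical series for labelled trees give
$$\sum_jj\nu_j=\tau/p,\qquad\sum_j\nu_j=(\tau-\tau^2/2)/p,$$
understood by continuity if $p=0$. Let
$$\mathcal O=\{x\in[0,1):\varphi<I(\max(\lambda,1))\}.$$
By analyticity, $\mathcal O$ is a finite union of intervals. On it, $z<1/e$ and $\tau<\min(\lambda,1)$. Hence $B:=u-\sum_jj\nu_j>0$ and $J=\infty$ on $\mathcal O$.

**Theorem 1.** For fixed $\alpha>0$ and fixed $\Omega$ with $3\le d_{\max}<\infty$, w.h.p.
$$a-o(1)\le \frac Nk\le\int_0^1\frac{dx}{J(x)}+o(1).$$

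*Proof.* Fix a large integer $M$.

*Upper bound.* An inactivation of size $S$ occupies at least $S$ steps before the next one, so at most $k/M$ inactivations have size above $M$. For $S\le M$, Proposition 1 gives $u\le\sum_{j\le S}j\nu_j+o(1)$. The function $\sum_{j\le S}j\nu_j-u$ is analytic on $[0,1]$ and positive at $1$, so it has finitely many zeros. Thus $S\ge J(x)$ except at $o(k)$ steps. For every interval $V$,
$$\#\{\text{inactivations in }V\text{ with }J(x)\le S\le M\}\le k\int_V\frac{dx}{J(x)}+o(k).\tag{5}$$
Letting $M\to\infty$ proves the upper bound.

*Lower bound.* Build a graph on all vertices and an extra point $*$. Join $*$ to the vertex of each degree-one row and to each inactivated vertex. When a row first has reduced degree two, join its two active vertices. The components not containing $*$ are exactly the idle components. The final graph is connected, so its cycle rank is $W=m+N-k$.

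Call a component of this graph big if it contains $*$ or has more than $M$ vertices. At $x\in\mathcal O$, at least $kB-o(k)$ active vertices lie in big components, by Proposition 1. By (3), the number of new edges between them in one step is Poisson with mean at least $qB^2/2-o(1)$. Over the whole run, all but $k/M$ of these edges increase the cycle rank. Exponential concentration for sums of conditionally Poisson variables gives, as $M\to\infty$,
$$W/k\ge W_0/k+\int_{\mathcal O}qB^2/2\,dx-o(1),$$
where $W_0$ is the initial cycle rank.

Let $H=1-\alpha\Omega-u\Lambda-u\lambda/2-\sum_j\nu_j$. From $\nu_j'=q\nu_j((j-1)/p-ju)$ we get $H'=-qB^2/2$ on $\mathcal O$. Also
$$H(x)=\int_0^x\varphi+u\psi,\qquad\psi=\varphi+1-\frac\lambda2-\frac{\tau-\tau^2/2}{\lambda}.$$
Note that $\psi=0$ when $\varphi=0$ and $\lambda\le1$.

Consider a component of $\mathcal O$ with endpoints $x_-<x_+$. Since $(\ln z)'=(q/p)(1-\lambda)$, the value $z$ cannot rise to $1/e$ while $\lambda>1$. So $\varphi=0$ and $\lambda\le1$ at $x_+$. Inside $\mathcal O$, the function $\varphi$ decreases wherever it is nonnegative. We show that the component contributes at least $\int_{x_-}^{x_+}\varphi_-$ to $W/k$.

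- Suppose $x_-=0\in\mathcal O$. The usual tree counts in a sparse random graph give $k\nu_j(0)+o(k)$ idle components of each fixed size $j$. Thus $W_0/k\ge-H(0)-o(1)$, and the total contribution is $-\int\varphi=\int\varphi_-$.
- Suppose $\varphi=0$ and $\lambda\le1$ at $x_-$. Then $H(x_-)-H(x_+)=\int\varphi_-$.
- Otherwise $\lambda_-:=\lambda(x_-)>1$ and $\tau(x_-)=1$. There $u\psi=p(x_-)^{-1}\int_1^{\lambda_-}I$. Convexity of $\Lambda$ gives $\varphi(x)\le I((1-x)p(x_-))$. Hence the integral of $\varphi_+$ over the component is at most this value of $u\psi$, and $H(x_-)-H(x_+)\ge\int\varphi_-$.

Finally, $\{\varphi<0\}\subseteq\mathcal O$ and $\int_0^1\varphi=1-\alpha$. Therefore $n=1-\alpha+W/k+o(1)\ge a-o(1)$. ∎

**Proposition 2.** Let $0<x<1$ and $J(x)<\infty$, and put $I_-=I(\min(\lambda,1))$. Then $\varphi>0$ and
$$\frac1J\lesssim\varphi+\frac{I_-}{\ln(2+\min(I_-,1)/\varphi)}.\tag{6}$$

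*Proof.* Write $j\nu_j=u\pi_je^{j\varphi}$, where the Borel probabilities $\pi_j=(j\lambda)^{j-1}e^{-j\lambda}/j!$ are positive and sum to at most one. This shows $\varphi>0$. We may assume $J\varphi<1$. As $x\notin\mathcal O$, we then have $\lambda\le4$ and $\pi_j\asymp j^{-3/2}e^{-(j-1)I}$. The definition of $J$ yields
$$\sum_{j>J}\pi_j\le2\varphi\sum_{j\le J}j\pi_j.$$
If $JI\le1$, this gives $J^{-1/2}\lesssim\varphi J^{1/2}$. If $JI>1$, then $I>\varphi$ and so $\lambda<1$. With $\iota=\min(I,1)$ we obtain $\sqrt\iota\,e^{-3JI}\lesssim\varphi/\sqrt\iota$. Hence $JI\gtrsim\ln(2+\iota/\varphi)$. ∎

For comparison, the following count of random inactivations is in the spirit of [10].

**Proposition 3.** The number $N_{\rm R}$ of inactivations under random inactivation satisfies
$$\mathsf E[N_{\rm R}]/k\to\int_0^1\max_{y\le x}\varphi_+(y)\,dx.$$

*Proof.* Give the vertices independent rate-one exponential clocks. When the clock of an active vertex rings, inactivate it and peel. This realizes random inactivation, and $\mathsf E[N_{\rm R}]$ is the time integral of the mean number of active vertices.

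The set removed by time $h$ is the result of peeling with $\Lambda$ replaced by $\Lambda+h$. By [9, Theorem 2.1], its relative size tends in probability to $x_h=\inf\{x:\varphi(x)>h\}$, provided $\varphi-h$ has no earlier zero. This holds for almost every $h$. Monotonicity in the rows transfers the limit to fixed $m$. Dominated convergence gives $\int_0^\infty(1-x_h)\,dh$, which equals the stated integral. ∎

## IV. Structure of an Optimal Inactivation Set

Fix an integer $M\ge30/a$. An inactivation of size $S$ at step $x$ is *good* if
$$1/M\le x\le1-1/M,\qquad J(x)\le S\le M,\qquad S\varphi(x)\le10.$$
At most $ka/10+o(k)$ inactivations have $S\le M$ and $S\varphi>10$. So at most $ka/5+o(k)$ inactivations are not good.

Put $\theta=\min(1,\varphi+I(\lambda))$. At a good inactivation, (6) gives $S\gtrsim1/\theta$, and in particular $\theta\gtrsim1/M$. By Proposition 1 and Stirling's formula, the number of components of size $j\le S$ is at most $2k\nu_j$, and
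$$\nu_j\lesssim u\,j^{-5/2}e^{-(j-1)(\varphi+I)}.\tag{7}$$

Let $k\,\mathrm{opt}(x)$ be the least number of further inactivations that completes decoding from step $x$ of Algorithm 1. The function $\mathrm{opt}$ is nonincreasing, from $n^*$ to $0$.

**Definition 3 (Core).** At an inactivation, a *$(b,h)$-core* consists of $ck$ components of total size $\beta k\le bk$, together with $rk$ rows of reduced degree at least three whose active vertices lie in these components. An *incidence* is a pair of a core row and one of its active vertices. We require $r\le c\le bh$, and at least two incidences in each core component of size below $1/h$.

We write $\ell k$ for the number of incidences and put $f=c-r$. A core at step $x$ is *useful* if, for every $x'\ge x$,
$$\mathrm{opt}(x)-\mathrm{opt}(x')\ge f-\tfrac1k\#\{\text{core components idle at }x'\}.\tag{8}$$
Taking $x'=1$ gives $f\le n^*$. Below, $b\le u$ is always bounded away from zero as $k\to\infty$.

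**Proposition 4.** At a good inactivation there exist:

1. a useful $(b,\mu\theta)$-core, where $\mu\in\{1,2,4,\dots\}$ and $\mu\theta\le2$, such that either $c\gtrsim b\theta\mu^{0.98}$, or $\mu=1$ and $\beta\ge b/4$;
2. a useful $(b,1)$-core with $\beta\ge b/2$.

*Proof.* One known vertex resolves its whole component. Take an optimal inactivation set for the current step and list the components as follows. If some row has exactly one active vertex outside the listed components, list the component of that vertex, and call the row its pivot. Otherwise list a new component meeting the optimal set, and call it a seed. There are at most $k\,\mathrm{opt}(x)$ seeds. Every pivot has reduced degree at least three.

Take an initial segment of total size between $bk/2$ and $bk$, with its pivots. Given $h$, repeatedly delete a component of size below $1/h$ that has at most one incidence, together with its incident row if there is one. Suppose $ck$ components and $rk$ rows remain. Then $r\le c$, since the rows are pivots of distinct remaining components. If $v$ components were deleted without a row, the segment contained $(c-r)k+v$ seeds.

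At step $x'$, inactivate one active vertex, if there is one, in each of the following:

- the remaining components that are still idle;
- the $v$ components deleted without a row;
- the seeds outside the segment.

Components that are not idle are resolved at no cost. The deleted components are then resolved in reverse order of deletion, and the rest in the order of the list. This proves (8). The choice $h=1$ deletes nothing and gives part 2.

For part 1, take $\mu=1$ if the segment has at least $bk/4$ vertices in components of size at least $1/\theta$. Otherwise, for some $\mu\in\{2,4,\dots\}$, it has $\gtrsim bk\mu^{-0.02}$ vertices in components with sizes in $[1/(\mu\theta),2/(\mu\theta))$. Delete with $h=\mu\theta$, which spares these components. If $c>bh$, keep the core and double $\mu$ until $c\le bh$. In that case $c>bh/2$ at the end. ∎

To count cores, let $E(y)=\sum_{d\ge3}\alpha\Omega^{(d)}(x)y^d/d!$. Comparing coefficients gives
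$$E(y)\le y^2\big(p(x+y)-p(x)\big)/6\le y^3q(x+y)/6.\tag{9}$$

**Proposition 5.** Fix polynomially many choices of a step $x\ge1/M$, numbers $b,h$ and $Z\ge1$, and a weight $g\ge1$ on component sizes. Put
$$\Sigma=\frac1k\sum_{\text{all components }K}g(|K|)\min(1,4h^2|K|^2).$$
W.h.p., for each choice, every $(b,h)$-core satisfies
$$\ell\ln Z+\frac1k\sum_{K\text{ in the core}}\ln g(|K|)\le c\ln\frac{e\Sigma}c+r\ln\frac{2eE(2Zb)}r+o(1).\tag{10}$$

*Proof.* Condition on the history and fix the core components. By (3), a row of reduced degree $d$ can be counted as an ordered tuple of weight at most $2k^{1-d}\alpha\Omega^{(d)}(x)/d!$.

Suppose $v$ core components have size below $1/(2h)$. Each must be hit twice. For given row degrees, the number of ways to fill the $\ell k$ positions is therefore at most
$$(bk)^{\ell k}\prod(\ell|K|/b)^2\le(2bk)^{\ell k}\prod(2h|K|)^2,$$
with products over these $v$ components. Here we used $(\ell k)^{2v}\le(2v)^{2v}2^{\ell k}$ and $v\le bhk$.

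Now sum over degrees and components. For given $c$ and $r$, the expected sum of $Z^{\ell k}\prod g(|K|)$ over all cores is at most
$$\frac{(k\Sigma)^{ck}}{(ck)!}\cdot\frac{(2kE(2Zb))^{rk}}{(rk)!}.$$
Markov's inequality with a factor $e^{\sqrt k}$ and a union bound finish the proof. ∎

From now on $\kappa$ is a sufficiently small absolute constant, with $\kappa^{0.05}\le1/300$.

**Proposition 6.** Consider the core of Proposition 4, part 1. Put $h=\mu\theta$, $X=u\sqrt\theta/b$ and $R=\sqrt\mu/\kappa$. Assume $X\ge1$ and
$$E(2Zb)\le\kappa Z^3b^2\sqrt\theta/u.\tag{11}$$
For $h'\ge h$, let $sk$ be the number of core components of size below $1/h'$. Then
$$f\ln\frac{X\mu}\kappa\ge0.9\,c\ln R+\frac{\theta\beta}4+\frac s2\ln\frac{h'}h+(\ell-3r)\ln Z.\tag{12}$$
In particular,
$$f\gtrsim b\theta\mu^{0.98}/\ln(2X).\tag{13}$$

*Proof.* In (10), take $g(j)=e^{\theta j/2}$, multiplied by $\sqrt{h'/h}$ when $j<1/h'$. By (7), $\Sigma\lesssim uh^{3/2}$. Put $y=c/(bh)\le1$. Then
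$$\Sigma/c\lesssim X\sqrt\mu/y,\qquad E(2Zb)\le Z^3bh/(X\sqrt\mu R).$$
Using $r\le c$ and $r\ln(c/r)\le c$, inequality (10) becomes
$$\frac{\theta\beta}2+\frac s2\ln\frac{h'}h+(\ell-3r)\ln Z\le f\ln\frac{X\mu}\kappa-0.9\,c\ln R+c\ln\frac{C}{y^2R^{0.1}}+o(1),$$
where $C$ does not depend on $\kappa$.

In the first alternative of Proposition 4 we have $y\gtrsim\mu^{-0.02}$, so the last logarithm is negative for small $\kappa$. In the second, the term containing it is at most $b\theta\sqrt{C\kappa^{0.1}}\le\theta\beta/8$. Since $\theta\beta$ is bounded away from zero, (12) follows.

All terms on the right of (12) are nonnegative, and $X\mu/\kappa\le XR^2$. The first term gives (13) in the first alternative, and the second term gives it in the second. ∎

## V. Minimum Number of Inactivations

We divide the run into *scales* $T_i=\{x:u_i/2<1-x\le u_i\}$, where $u_i=2^{-i}$ and $i\ge0$. Let $z_i$ be the supremum of the $x\in T_i$ with $u_i^2q(x)\le200$, or the left endpoint of $T_i$ if there is none.

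Let $x_i$ be the first good inactivation in $T_i$ with $x+u\sqrt\theta>z_i$. The good inactivations of $T_i$ before $x_i$ are called *regular*. If $x_i$ does not exist, all of them are regular.

We attach a core from Proposition 4, part 1, to each regular inactivation and to $x_i$.

- At a regular inactivation, $b=\kappa^{1.05}u\sqrt\theta$.
- At $x_i$, $b$ is the largest number in $(0,u\sqrt\theta/4]$ with $u\,(p(x+2b)-p(x))\le\kappa\sqrt\theta$.

In both cases (9) gives (11) with $Z=1$. All parameters used below are functions of the step and of $\mu$, so Proposition 5 applies to them.

Let $F_i$ be the largest value of $f\mu^{-0.04}$ among the cores attached in $T_i$, or $0$ if there are none. Then $F_i\le n^*$. Let $\Delta_i$ be the decrease of $\mathrm{opt}$ over $T_i$. Let $a_i$ be the integral of $\varphi_+$ over $T_{i-1}\cup T_i$, with $T_{-1}=\emptyset$.

**Proposition 7.** The number of regular inactivations in $T_i$ is at most $Ck(\Delta_i+F_i)+o(k)$.

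*Proof.* First consider those with $u_i^2q<1/200$, and let $\theta_*$ be their largest value of $\theta$. They lie in an interval of length $\lesssim u_i\sqrt{\theta_*}$. This is trivial unless $\theta_*$ is small. In that case $\lambda=1+O(\sqrt{\theta_*})$ at each of them, while $(\lambda-1/200)/u$ decreases between them, which confines $u$ as claimed. Each has size $\gtrsim1/\theta_*$. By (13), their number is $\lesssim ku_i\theta_*^{3/2}\lesssim kF_i$.

To any other regular inactivation assign the interval
$$V=[x,x'],\qquad x'=x+C_1\mu^{0.9}u_i\sqrt\theta,$$
where $C_1$ is a large absolute constant. We claim that $\mathrm{opt}$ decreases by at least $f/20$ over $V$ if $x'\le z_i$.

Take $Z=R^{0.3}$ and $h'=hR^{1.4}$. Since $x+2Zb\le z_i$, (9) gives (11). Also $X\mu/\kappa\le R^{2.05}$ and $\ell\ge2s$. So (12) implies
$$2.05f\ge0.9c+0.7s+0.3(2s-3r)=0.9f+1.3s,$$
and hence $s\le0.9f$.

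By Proposition 1 and (7), at most $Ckuh'^{3/2}e^{-\gamma/h'}+o(k)$ components of size at least $1/h'$ are still idle at $x'$. Here
$$h'=\kappa^{-1.4}\mu^{1.7}\theta,\qquad\gamma\ge q(x)(x'-x)^2/2\ge C_1^2\mu^{1.8}\theta/400.$$
Since $f\gtrsim u\theta^{3/2}$, this count is at most $kf/20$ for large $C_1$. The claim follows from (8).

Now fix $\mu$. Go through the corresponding intervals in order of decreasing $\theta$, and select each one that is disjoint from those already selected. Every inactivation then lies in the threefold enlargement of a selected interval whose $\theta$ is at least its own. The number assigned in this way to a selected interval $V$ is
$$\lesssim k|V|\theta\lesssim ku\theta^{3/2}\mu^{0.9}\lesssim kf\mu^{-0.08}.$$
At most one selected interval passes $z_i$. The values $f$ of the others sum to at most $20\Delta_i$. The total for this $\mu$ is thus $\lesssim k\mu^{-0.04}(\Delta_i+F_i)$, and we sum over the powers of two. ∎

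**Proposition 8.** The number of good inactivations in $T_i$ from $x_i$ onwards is at most $k(a_i/20+Cn^*)+o(k)$. If $\theta(x_i)<1$, then $n^*$ can be replaced by $F_i$.

*Proof.* Here $u,\theta,b,X$ denote the values at $x_i$. By (5), it suffices to bound $G=\int dy/J(y)$, taken over $y\in T_i$ with $y\ge x_i$.

Put $Q=\max(200,\kappa X/2)$. If $Q>200$, the inequality defining $b$ is tight, so $q(x_i+2b)\ge\kappa X/(2u^2)$. If $Q=200$, then $z_i-x_i\le Xb\lesssim b$. In both cases $u_i^2q\ge Q$ on $T_i$ beyond $x_i+O(b)$.

Up to that point, $\lambda(y)\ge\lambda(x_i)(1-y)/u\ge1-O(\sqrt\theta)$. Beyond it, $\lambda'\ge Q/(4u_i)\gtrsim\sqrt\theta/b$ whenever $\lambda\le25$. So $\lambda>1$ after a distance $O(b)$. Throughout the range of integration we get
$$\lambda(y)\ge\lambda(x_i)/2,\qquad1-\lambda(y)\lesssim\sqrt\theta,\qquad\varphi(y)\le\varphi(x_i)+O(\theta/X).\tag{14}$$
In particular $\varphi(y)\lesssim\theta$. Also $\varphi(y)\le10+\ln2<I(25)$. After a further distance $O(b)$, the rest of $T_i$ therefore lies in $\mathcal O$. By (6) and (14), $G\lesssim b\theta$.

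If $X$ is below a large absolute constant, (13) gives $G\lesssim F_i$. For larger $X$ we distinguish three cases.

*Case 1: $\varphi(x_i)>\theta X^{-1/4}$.* The definition of $b$ gives $q(x_i)\le X/u^2$. For $y\le x_i$ it follows that
$$u\varphi'(y)\le C\sqrt\theta+X(x_i-y)/u.$$
Going back a distance $u\sqrt\theta X^{-2/3}$ lowers $\varphi$ by at most $O(\theta X^{-1/3})$. So $\varphi\ge\theta X^{-1/4}/2$ on that interval, which cannot reach $0$ because $\varphi(0)\le0$. Hence $a_i\ge X^{1/12}b\theta/2\ge20G$.

*Case 2: $\varphi(x_i)\le\theta X^{-1/4}$ and $\theta<1$.* By (14), $\varphi(y)\lesssim\theta X^{-1/4}$ and $I_-(y)\lesssim\theta$. Then (6) and (13) give $G\lesssim b\theta/\ln X\lesssim F_i$.

*Case 3: $\varphi(x_i)\le X^{-1/4}$ and $\theta=1$.* Now (6) gives $1/J(y)\lesssim(1+\ln_+(1/\lambda(y)))/\ln X$. Put
$$y_1=x_i+b,\quad y_2=x_i+2b,\quad\lambda_1=up(y_1),\quad L=1+\ln_+(1/\lambda_1).$$
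For $y\ge y_1$ we have $\lambda(y)\ge\lambda_1/2$. The function $\ln p$ is convex in $\ln y$, and $p(y_2)/p(y_1)\le1+1/\lambda_1\le e^L$. For $y\le y_1$ this gives
$$\ln\frac{p(y_1)}{p(y)}\le L\,\frac{\ln(y_1/y)}{\ln(y_2/y_1)}.$$
The right side integrates to at most $2bL$ over $[x_i,y_1]$. Therefore $G\lesssim b\min(1,L/\ln X)$.

If $L$ is below a large absolute constant, (13) finishes the proof. Otherwise apply (10) to the $(b/2,1)$-core of Proposition 4, part 2, with $Z=1$ and $g(j)=\lambda_1^{-(j-1)/2}$. Since $e^{-I(\lambda(x_i))}\le e\lambda_1$, (7) gives $\Sigma\lesssim u$. By (9), $E(b)\le b^2\lambda_1/u$. We obtain
$$(\beta-c)(L-1)/2\le f\ln X-r(L-1)+Cb,$$
and so $(\beta-f)(L-1)/2\le f\ln X+Cb$. As $\beta\ge b/4$, either $f\ge b/8$ or $f\gtrsim bL/\ln X$. Thus $G\lesssim f\le n^*$. ∎

**Theorem 2.** There is an absolute constant $C$ such that, for every fixed $\alpha>0$ and every fixed $\Omega$ of finite maximum degree, w.h.p. $N\le CN^*$.

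*Proof.* It remains to add the bounds over the scales. Only boundedly many scales contain good inactivations, so their errors sum to $o(k)$. Note that $n^*$ is bounded away from zero, because a positive fraction of the vertices lies in no row.

Let $C_0$ be a large absolute constant. The scales with $u_i\le n/10$ contain at most $kn/10$ steps. There are $O(1)$ scales with $n/10<u_i<C_0n$, and Propositions 7 and 8 bound the good inactivations of each by $k(a_i/20+Cn^*)$.

Call the remaining scales *early*, and put $\omega_i=u_i/n^*\ge C_0$. An early scale is *abrupt* if $x_i$ exists and its value of $X$ exceeds $\omega_i^{0.01}$.

Suppose $T_i$ is the first abrupt scale, and take $u$ and $X$ at $x_i$. Then $q\ge\kappa X/(2u^2)$ beyond $x_i+u/2$. At any point $y$ of a scale with index at least $i+3$, this gives $\Lambda(y)-\Lambda(x_i)\ge\kappa X/64$. A good inactivation at $y$ has $\varphi(y)\ge0$, so
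$$1-y\le e^{-\Lambda(y)}\le u\,e^{10-\kappa X/64}\lesssim n^*.$$
These scales thus contain $\lesssim kn^*$ good inactivations. Each of $T_i,T_{i+1},T_{i+2}$ is bounded as in the second paragraph.

For an early scale that is not abrupt, we show that $\theta<1$ for every attached core and that
$$F_i\lesssim\sum_{j=i}^{i+8}\Delta_j+n^*\omega_i^{-0.0004}+o(1).\tag{15}$$
Write $\omega=\omega_i$. Every attached core has $X\le\omega^{0.01}$. By (13), $n^*\gtrsim u\theta^{3/2}/X^2$, so $\theta\lesssim\omega^{-0.65}$. In particular $\theta<1$ and $\lambda\le2$.

If $\mu\ge\omega^{0.01}$, then $f\mu^{-0.04}\le n^*\omega^{-0.0004}$. Otherwise $h\le\omega^{-0.6}$ and $X\mu/\kappa\le\omega^{0.03}$. With $Z=1$ and $h'=\sqrt h$, (12) gives $s\le f/5$.

Let $x'=1-u/100$. We have $\varphi(x')\le1$. Otherwise $\varphi'(y)\le1/(1-y)$ would give $a\ge(e-2)u/100>2n$, contrary to Theorem 1. Hence
$$\gamma(x,x')=\ln100+\varphi(x)-\varphi(x')-0.99\lambda(x)\ge1.$$
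By Proposition 1 and (7), at most $Cku\,e^{-\omega^{0.3}}+o(k)$ components of size at least $1/h'$ remain idle at $x'$. So (8) gives
$$4f/5\le\mathrm{opt}(x)-\mathrm{opt}(x')+Cn^*/\omega+o(1),$$
which proves (15).

We have $\sum_i\Delta_i=n^*$ and $\sum_ia_i\le2a$, and the $\omega_i$ form a geometric sequence. Including the inactivations that are not good,
$$n\le a/5+n/10+a/10+Cn^*+o(1).$$
Since $0<a\le n+o(1)$ by Theorem 1, the result follows. ∎

**Corollary (Area law).** For fixed $\alpha>0$ and fixed $\Omega$ with $3\le d_{\max}<\infty$, w.h.p.
$$\int_0^1\varphi_+\,dx\;\lesssim\;\frac{N^*}k\;\le\;\frac Nk\;\lesssim\;\int_0^1\varphi_+\,(1+u^2q)\,dx.$$
If $\alpha\sum_{d\ge d_0}\Omega_d\le K/d_0$ for every $d_0\ge1$, the last integral is $\lesssim(1+K)a$.

*Proof.* The lower bound combines Theorems 1 and 2. By (6) and $J\ge1$, we have $1/J\lesssim\varphi+(1-\lambda)^2$ on $\{\varphi>0\}$, and $1/J=0$ elsewhere in $(0,1)$. Integration by parts gives
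$$\int_{\{\varphi>0\}}(1-\lambda)^2\,dx=\int_0^1\varphi_+(1-2\lambda+u^2q)\,dx.$$
Theorem 1 now gives the upper bound. Under the tail condition, grouping the degrees into dyadic ranges shows that $u^2q\lesssim K$. ∎

**Example.** Theorem 2 has no analogue for random inactivation. For small $\sigma>0$ and an integer $d_0\ge\sigma^{-2}$, define $\alpha$ and $\Omega$ by
$$\alpha\Omega'(x)=\frac14-\sigma+\frac32x^2+\sum_{d=3}^{d_0}\frac{x^d}d.$$
Then $1<\alpha<1.1$, $u^2q\le3$, and
$$\varphi(x)=\sigma-(x-\tfrac12)^2+\sum_{d>d_0}x^d/d.$$
The corollary gives $N\lesssim\sigma^{3/2}k$, whereas Proposition 3 gives $\mathsf E[N_{\rm R}]\ge\sigma k/2-o(k)$. The ratio is unbounded as $\sigma\to0$.

## VI. Conclusions and Discussion

For a fixed LT degree distribution and a fixed overhead, no inactivation strategy asymptotically improves on the maximum component rule by more than an absolute factor. Random inactivation can lose an arbitrarily large factor. Under the tail condition of the corollary, the minimum is determined, up to a factor depending only on $K$, by the area where $-\ln(1-x)$ exceeds $\alpha\Omega'(x)$. This area is convex in $\Omega$, so it can serve as a design objective.

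The constant produced by the proof is far too large for numerical use, and its best value is open. We have not treated sparse precodes, degree distributions that vary with $k$, or finite block lengths.
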